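\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{Global Optimality Guarantees for Nonconvex\\ Video Segmentation in Dense Crowds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the separation of moving objects from a low-rank video background by robust principal component analysis. For a $\mu$-incoherent background of rank $r$, the known exact recovery results require either that foreground pixels be placed independently of one another, or that the whole foreground fill at most an $O(1/(\mu r))$ fraction of each frame. We prove that, for a random crowd, the size restriction applies to each object separately and not to their union. In a video with $m$ pixels and $n$ frames, the crowd may cover any fixed fraction below $1/2$, provided that the relative size and duration of each object are $O(1/(\mu r\log(mn)))$. Shapes and trajectories may have any distribution within these limits, objects may interact, and appearances may be adversarial. With high probability, every local minimum of a factorized $l_1$ problem of width $O(\mu r)$ then gives the exact segmentation. No algorithm can improve the fraction $1/2$ or the order of the size and duration bounds, including the logarithm.
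\end{abstract}

\section{Introduction}
\label{sec: introduction}
Finding the moving objects in a video is the first step of many vision systems, from traffic counting to surveillance. When no annotations are available, the usual approach is to learn the background and subtract it. Early methods model each pixel separately \cite{stauffer}. Robust principal component analysis (RPCA) instead treats the background as a matrix of low rank $r$, which allows for changing light and other repetitive effects, and treats the objects as gross errors \cite{candes,chandrasekaran,vaswani}.

Two kinds of exact recovery guarantees are known for RPCA and its convex formulation, Principal Component Pursuit (PCP). The first kind allows a constant fraction of the video to be foreground, but requires the foreground entries to be scattered independently or uniformly \cite{candes,ganesh}. Solid objects violate this assumption. The second kind allows any geometry, but limits the foreground to an $O(1/(\mu r))$ fraction of each frame and of each pixel's history, where $\mu$ is the incoherence of the background \cite{hsu,chen,netrapalli}. Chen et al.\ \cite{chen} permit one component of each kind. Subspace tracking relaxes the limit on each pixel's history under further assumptions, but keeps the limit on each frame \cite{narayanamurthy}. None of these results covers a busy street, where the foreground is both contiguous and dense. In experiments, contiguous objects do leave ghosts in the background computed by PCP \cite{zhou}.

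The same division appears for the cheaper factorized formulations. Landscape results assume either bounded row and column fractions or independent entries \cite{ge,fattahi,gong}. Building on \cite{fattahi}, Anderson and Sojoudi \cite{anderson} asked which sizes, shapes, and speeds of objects allow local search to segment a video. For a constant rank-1 background, they require the foreground to fill less than $1/49$ of each frame and to hide each pixel for less than $1/49$ of the time. They extend this from rectangles to other shapes by embedding one object in another. With several objects, these bounds constrain the union.

In this work, we answer their question for crowds and for backgrounds of any rank. Suppose that each entry of an $m\times n$ video is hidden with probability at most a constant $\rho<1/2$. We show that exact segmentation holds as soon as each \emph{individual} object has relative size and duration at most
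\begin{equation*}
\sigma \asymp \frac{1}{\mu r\log(mn)},
\end{equation*}
however many objects there are. Both the threshold $1/2$ and the order of $\sigma$ are optimal among all algorithms. To our knowledge, this is the first exact recovery guarantee at general rank for extended objects that fill a constant fraction of every frame. The proof also shows how the weight in PCP must grow with the size of the objects.

The main idea is to embed the crowd only after downsampling. On a small random grid of pixels and frames, almost all of a crowd fits inside a set with independent entries. The inequality that certifies recovery on such a grid can then be averaged back to full resolution. Averaging over independent subfamilies goes back to Hoeffding \cite{hoeffding} and Janson \cite{janson}, and random submatrices were used to accelerate RPCA in \cite{mackey}. On each grid we use the standard symmetrization and contraction argument \cite{ledoux}, which was applied to nuclear norm problems in \cite{srebro,elsener}. The passage to factors uses the rank deficiency principle of \cite{burer,bach}.

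Section \ref{sec: problem} sets up the model, and Section \ref{sec: embedding} constructs the embedding. Section \ref{sec: identifiability} proves the necessary and the sufficient conditions for recovery. Section \ref{sec: optimality} carries them over to the nonconvex problem, and Section \ref{sec: conclusions} concludes.

\section{Problem Statement}
\label{sec: problem}
We write $[n]=\{1,\dots,n\}$. For a matrix $H$, the symbols $\|H\|_1$ and $\|H\|_\infty$ denote entrywise norms, while $\|H\|$, $\|H\|_F$, and $\|H\|_*$ denote the spectral, Frobenius, and nuclear norms. The entrywise positive part is $H^+$, and $H^-=(-H)^+$. The indicator matrix of a set $F$ is $1_F$.

A video with $m\ge2$ pixels and $n\ge2$ frames is a matrix $X\in\RR^{m\times n}$ with one column per frame. Its entries are indexed by $\Omega=[m]\times[n]$. We decompose it as
\begin{equation*}
X=L+S+Z,
\end{equation*}
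where $L$ is a fixed background of rank $r\ge1$, $S$ is the foreground, and $Z$ is arbitrary noise. Let $L=U\Sigma V^\top$ be a compact singular value decomposition, and let $u_i^\top$ and $v_j^\top$ be the rows of $U$ and $V$. As in \cite{candes}, we call $L$ \textit{$\mu$-incoherent} if, with $R=\mu r$,
\begin{equation}
\|u_i\|_2^2\le\frac Rm,\quad \|v_j\|_2^2\le\frac Rn,\quad \|UV^\top\|_\infty^2\le\frac R{mn} \label{eqn: incoherence}
\end{equation}
for all $i,j$. We abbreviate $H^\perp=(I-UU^\top)H(I-VV^\top)$.

The background is estimated as $AB^\top$, where $A\in\RR^{m\times k}$ and $B\in\RR^{n\times k}$ are found by local search on
\begin{equation}
f(A,B)=\|X-AB^\top\|_1+\frac\lambda2\left(\|A\|_F^2+\|B\|_F^2\right), \label{eqn: nonconvex}
\end{equation}
with $\lambda>0$. This objective was used for background subtraction in \cite{cabral}. Unlike the one in \cite{anderson}, it has no sign constraints and it penalizes the size of the factors. It satisfies $f(A,B)\ge\phi(AB^\top)$, where
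\begin{equation}
\phi(M)=\|X-M\|_1+\lambda\|M\|_* \label{eqn: convex}
\end{equation}
is the PCP objective.

An object is described by the subset of $\Omega$ that it hides. This set may be empty. Throughout, $1/\min\{m,n\}\le\sigma\le1$ and $0\le\rho<1$.

\begin{definition}[Scale]
\label{def: scale}
A subset of $\Omega$ has \textit{scale} $\sigma$ if it contains at most $\sigma m$ entries of each column, at most $\sigma n$ entries of each row, and at most $\sigma^2mn$ entries in total.
\end{definition}

In particular, an object of at most $\sigma m$ pixels that is in view for at most $\sigma n$ frames has scale $\sigma$, whatever its shape and path.

\begin{definition}[Crowd]
\label{def: crowd}
A union $F=F_1\cup\dots\cup F_N$ of random subsets of $\Omega$ is a \textit{$(\sigma,\rho)$-crowd} in either of the following cases.
\begin{enumerate}
\item \textit{Passing objects.} Each $F_t$ has scale $\sigma$, and the probabilities $q_t(e)=\PP(e\in F_t\mid F_1,\dots,F_{t-1})$ almost surely satisfy
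\begin{equation}
\prod_{t=1}^N(1-q_t(e))\ge1-\rho\quad\text{for all }e\in\Omega. \label{eqn: coverage}
\end{equation}
\item \textit{Wandering objects.} The $F_t$ are independent, each contains at most $\sigma m$ entries of each column, and $\PP(e\in F)\le\rho$ for all $e$. Moreover, there is an integer $1\le\ell\le\sigma n$ such that, for each $t$, the restrictions of $F_t$ to any frames that are pairwise at least $\ell$ apart are mutually independent.
\end{enumerate}
\end{definition}

For independent objects, (\ref{eqn: coverage}) simply says that each entry is hidden with probability at most $\rho$. The conditional form also lets an object follow or avoid earlier ones. Wandering objects may stay in view forever, as long as they forget their past.

\begin{example}
\label{ex: crowds}
Cars that independently choose an entry time, a lane, and a speed are passing objects. Fish that independently swim to a fresh random waypoint every $\ell/2$ frames are wandering objects. For a toy case, cut $\Omega$ into $\sigma^{-2}$ tiles of size $\sigma m\times\sigma n$ and hide each tile independently with probability $\rho$. We call this the \textit{tile crowd}. When the tiles are single entries, it is the Bernoulli model of \cite{candes}.
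\end{example}

Our question is the following: \textit{For which $\sigma$ and $\rho$ does every local minimum of (\ref{eqn: nonconvex}) recover the background behind a $(\sigma,\rho)$-crowd?}

\section{Crowd Embedding}
\label{sec: embedding}
It would be convenient to embed a crowd in a set with independent entries, but this is impossible at full resolution. A Bernoulli set of density $1/2$ contains a full $a\times a$ submatrix with probability at most $(mn)^a2^{-a^2}$, so it cannot hold even one object that hides $a\gg\log(mn)$ pixels for $a$ frames. In this section, we show that the embedding becomes possible after downsampling.

\begin{definition}[Grid]
\label{def: grid}
A \textit{grid} of order $s$ is a list $G=(i_1,\dots,i_s,j_1,\dots,j_s)\in[m]^s\times[n]^s$. Its \textit{cells} are the elements of $\mathcal C=[s]^2$, and the cell $c=(a,b)$ sits at the entry $e_c=(i_a,j_b)$. The \textit{downsampling} of $H\in\RR^{m\times n}$ is the $s\times s$ matrix $H_G$ with $(H_G)_c=H_{e_c}$. A \textit{random grid} is uniformly distributed and independent of everything else.
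\end{definition}

Let $K^\rho$ denote a set that contains each cell independently with probability $\rho$. A random set $K\subseteq\mathcal C$ is \textit{dominated} by $K^\rho$ if $\EE\Psi(K)\le\EE\Psi(K^\rho)$ for every function $\Psi$ that is nondecreasing under inclusion. We first show how to extract a dominated set from a sequence of dependent ones.

\begin{proposition}[Thinning]
\label{prop: thinning}
Let $D_1,\dots,D_N\subseteq\mathcal C$ be adapted to a filtration $(\mathcal F_t)$. Suppose that $q_t(c)=\PP(c\in D_t\mid\mathcal F_{t-1})$ satisfies $\prod_t(1-q_t(c))\ge1-\rho$ almost surely for all $c$. Then, using additional independent coins, one can construct a set $K$ dominated by $K^\rho$ such that, whenever $c\in D_t$,
\begin{equation}
\PP(c\notin K\mid\mathcal F_N)\le\sum_{c'\ne c}\bigl(1_{D_t}(c')+q_t(c')\bigr). \label{eqn: loss}
\end{equation}
\end{proposition}
\begin{proof}
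Start from $K_0=\emptyset$. At step $t$, if $D_t$ is a singleton $\{c\}$, add $c$ with probability $\prod_{c'\ne c}(1-q_t(c'))$. Otherwise add nothing. Call the result $K_t$, and set $K=K_N$. If $c\in D_t$ and $D_t\neq\{c\}$, the right side of (\ref{eqn: loss}) is at least one. If $D_t=\{c\}$, step $t$ fails to add $c$ with probability at most $\sum_{c'\ne c}q_t(c')$. This proves (\ref{eqn: loss}).

Now fix a nondecreasing $\Psi$. For $J\subseteq\mathcal C$ and $x\in[0,1]^{\mathcal C}$, let $\Psi(J,x)=\EE\Psi(J\cup J')$, where $J'$ omits each cell $c$ independently with probability $x(c)$. This function is nondecreasing in $J$. Define
\begin{equation*}
x_t(c)=\frac{1-\rho}{\prod_{t'\le t}(1-q_{t'}(c))}\in[0,1].
\end{equation*}
Condition on $\mathcal F_{t-1}$ and on the first $t-1$ coins. This fixes $K_{t-1}$, $q_t$, and $x_t$. Let $Q$ contain each cell $c$ independently with probability $q_t(c)$. Step $t$ adds at most one cell, and it adds $c$ with probability at most
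\begin{equation*}
q_t(c)\prod_{c'\ne c}(1-q_t(c'))=\PP(Q=\{c\}).
\end{equation*}
By monotonicity, the conditional expectations therefore satisfy
\begin{equation*}
\EE\Psi(K_t,x_t)\le\EE\Psi(K_{t-1}\cup Q,x_t)=\Psi(K_{t-1},x_{t-1}),
\end{equation*}
where the equality holds because $x_{t-1}=(1-q_t)x_t$. Hence $\Psi(K_t,x_t)$ is a supermartingale, and
\begin{equation*}
\EE\Psi(K)\le\EE\Psi(K_N,x_N)\le\Psi(\emptyset,x_0)=\EE\Psi(K^\rho).\qedhere
\end{equation*}
\end{proof}

\begin{proposition}[Downsampled embedding]
\label{prop: embedding}
Let $F$ be a $(\sigma,\rho)$-crowd, let $\omega=(F_1,\dots,F_N)$, and let $s\le1/\sigma$. For every grid $G$ of order $s$ there is a set $K_G\subseteq\mathcal C$, built from $\omega$ and independent coins, with the following properties.
\begin{enumerate}
\item For each fixed $G$, the set $K_G$ is dominated by $K^\rho$.
\item For a random grid $G$, every realization $\omega$, every $e\in F$, and every cell $c$,
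\begin{equation*}
\PP(c\notin K_G\mid\omega,\ e_c=e)\le6\sigma s.
\end{equation*}
\end{enumerate}
\end{proposition}
\begin{proof}
We treat the two kinds of crowds in turn.

\subsubsection*{Passing objects}
Fix $G$, and apply Proposition \ref{prop: thinning} to $D_t=\{c:e_c\in F_t\}$, with $\mathcal F_t$ generated by $F_1,\dots,F_t$. Its hypothesis is (\ref{eqn: coverage}), so the first property holds.

For the second, fix $\omega$, choose $t$ with $e=(i,j)\in F_t$, and put $w=1_{F_t}+q_t\in\RR^{m\times n}$. The matrix $q_t$ is an average of indicators of sets of scale $\sigma$. Thus $w$ has row sums at most $2\sigma n$, column sums at most $2\sigma m$, and total sum at most $2\sigma^2mn$. Condition on $e_c=e$ and take $c'\ne c$. If $c'$ shares a grid row with $c$, then $e_{c'}$ is uniform on row $i$. If it shares a grid column, then $e_{c'}$ is uniform on column $j$. Otherwise $e_{c'}$ is uniform on $\Omega$. By (\ref{eqn: loss}), the probability in question is at most
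\begin{equation*}
\EE\sum_{c'\ne c}w(e_{c'})\le4\sigma s+2\sigma^2s^2\le6\sigma s.
\end{equation*}

\subsubsection*{Wandering objects}
Fix $G$, and call $b\in[s]$ isolated if $|j_b-j_{b'}|\ge\ell$ for all $b'\ne b$. For $t\in[N]$ and isolated $b$, let $D_{t,b}=\{(a,b):a\in[s],\ (i_a,j_b)\in F_t\}$. These sets are mutually independent, and each cell lies in their union with probability at most $\rho$. Proposition \ref{prop: thinning}, applied to them in any order, gives $K_G$ and the first property.

Let $c=(a,b)$, and condition on $\omega$ and on $e_c=e\in F_t$. The index $b$ fails to be isolated with probability at most $s(2\ell-1)/n\le2\sigma s$. If it is isolated, only the other cells of grid column $b$ contribute to (\ref{eqn: loss}) for $D_{t,b}$. Each contributes at most $2\sigma$ in expectation, since the pixels of the grid are independent of its frames. The total is at most $4\sigma s$.
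\end{proof}

The second property holds for \emph{every} hidden entry of \emph{every} realization. This is what will allow the appearance of the objects to be chosen after their trajectories are known.

\section{Conditions for Identifiability}
\label{sec: identifiability}
We now determine when the background behind a crowd can be recovered. From here on, $\rho\le1/2$ and $\gamma=1-2\rho$.

\subsection{Necessary Conditions for Identifiability}
\label{sec: necessary}
Our first result applies to all algorithms. Its block construction is in the spirit of the lower bound for matrix completion in \cite{tao}.

\begin{theorem}[Object scale]
\label{thm: lower}
Let $r$ be a power of two, let $\mu$ and $h$ be positive integers, let $m=n$ be a multiple of $2Rh$, and set $\sigma=1/(Rh)$. There is a $(\sigma,\rho)$-crowd $F$ with the following property. For every estimator, there is a $\mu$-incoherent $L$ of rank $r$ such that, given the video that equals $-L$ on $F$ and $L$ elsewhere, the estimator returns $L$ with probability at most
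\begin{equation}
\exp\left(-\frac m8(1-\gamma^2)^{1/(\sigma R)}\right). \label{eqn: lower}
\end{equation}
\end{theorem}
\begin{proof}
For $x\in\{\pm1\}^{m/2}$, let $U^x\in\RR^{m\times r}$ be $m^{-1/2}$ times the following sign matrix. Its first column is $(x_1,-x_1,x_2,-x_2,\dots)$. Its other columns are $r-1$ columns of a Hadamard matrix of order $r$, with each row repeated $m/r$ times in succession. Since $m/r$ is even, $U^x$ has orthonormal columns. Let the columns of $V$ be the normalized indicators of $r$ disjoint intervals of $n/R$ frames. Then $L^x=U^xV^\top$ satisfies (\ref{eqn: incoherence}).

Split the first interval into $h$ pieces of $\sigma n$ frames. For each pixel pair $\{2a-1,2a\}$ and each piece, let an object hide their product independently with probability $\rho$. Since $\sigma m\ge2$, this is a $(\sigma,\rho)$-crowd. The video reveals $h$ copies of each $x_a$, each flipped independently with probability $\rho$, and nothing else about $x$.

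Draw $x$ uniformly, and let $P_\pm$ be the law of the copies of $x_a$ given $x_a=\pm1$. By the Cauchy--Schwarz inequality, the best guess of $x_a$ is wrong with probability
\begin{align*}
\frac12\sum_y\min\{P_+(y),P_-(y)\}&\ge\frac14\Bigl(\sum_y\sqrt{P_+(y)P_-(y)}\Bigr)^2\\
&=\frac14\bigl(4\rho(1-\rho)\bigr)^h.
\end{align*}
We have $4\rho(1-\rho)=1-\gamma^2$, and the posterior distribution factorizes over the $m/2$ coordinates. Thus the success probability averaged over $x$ is at most (\ref{eqn: lower}), and the same bound holds for some $x$.
\end{proof}

At $\rho=1/2$, recovery fails at every scale. For $0<\rho<1/2$, it succeeds with probability at most $e^{-\sqrt m/8}$ once
\begin{equation}
\sigma\ge\frac{2\log(1/(1-\gamma^2))}{\mu r\log m}. \label{eqn: necessary}
\end{equation}
The objects in this proof are tiny but linger. Transposing the construction gives objects that are large but last only two frames. Hence the bounds on size and on time are each needed separately.

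The next condition is specific to (\ref{eqn: convex}), but it holds for every background.

\begin{proposition}[Regularization weight]
\label{prop: weight}
If $Z=0$ and $L$ minimizes $\phi$, then every nonempty $F'\subseteq\{e:S_e>0\}$ satisfies
\begin{equation*}
\sqrt{|F'|/\rank(1_{F'})}\le\lambda\le\sqrt{mn/r}.
\end{equation*}
\end{proposition}
\begin{proof}
For small $\tau>0$,
\begin{align*}
0\le\phi(L+\tau1_{F'})-\phi(L)&\le\tau(\lambda\|1_{F'}\|_*-|F'|),\\
0\le\phi(L-\tau UV^\top)-\phi(L)&\le\tau(\|UV^\top\|_1-\lambda r).
\end{align*}
Now use $\|1_{F'}\|_*^2\le|F'|\rank(1_{F'})$ and $\|UV^\top\|_1^2\le mnr$.
\end{proof}

Thus the usual weight $\lambda=\sqrt{\max\{m,n\}}$ of \cite{candes} fails as soon as one bright object hides the same $a$ pixels for $d$ frames with $ad>\max\{m,n\}$. For a bright tile crowd, $\rank(1_F)\le1/\sigma$, so we need $\lambda\ge\sqrt{\sigma|F|}$, where $|F|$ has mean $\rho mn$.

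\subsection{Sufficient Conditions for Identifiability}
\label{sec: sufficient}
We now show that, for each fixed $\rho\in(0,1/2)$, the conditions above are sufficient up to constant factors. Below, $C_1=5500$ and $C_0$ is a sufficiently large absolute constant.

\begin{assumption}
\label{ass: main}
The background is $\mu$-incoherent, $\rho<1/2$, and $F^+$ and $F^-$ are $(\sigma,\rho)$-crowds with any joint distribution. The scale $\sigma$, a further parameter $\sigma_0\geq0$, and the weight $\lambda$ satisfy
\begin{gather}
\sigma\le\frac{\gamma^3}{C_0\,\mu r\log(mn)},\qquad\sigma_0\le\frac\gamma{48\,\mu r}, \label{eqn: sufficient}\\
C_1\sqrt{\frac\sigma\gamma}+2\sigma_0\le\frac\lambda{\sqrt{mn}}\le\frac\gamma{4\sqrt{\mu r}}. \label{eqn: weight}
\end{gather}
\end{assumption}

For large $C_0$, condition (\ref{eqn: sufficient}) makes the interval (\ref{eqn: weight}) nonempty. We call a foreground $S$ \textit{admissible} if
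\begin{equation*}
\{e:S_e>0\}\subseteq F^+\cup F^0,\quad\{e:S_e<0\}\subseteq F^-\cup F^0
\end{equation*}
for some set $F^0$ with at most $\sigma_0m$ entries in each column and at most $\sigma_0n$ entries in each row.

\begin{remark}[Appearance]
\label{rem: appearance}
The basic case is $F^+=F^-$ and $\sigma_0=0$. There, every matrix supported on the crowd is admissible, so textures, depth order, and transparency are unrestricted. Using two crowds gives the bright and the dark foreground separate allowances of $\rho$. For instance, tiles that are independently bright, dark, or absent with probabilities $\rho$, $\rho$, and $\gamma$ may cover nearly the whole video. The set $F^0$ holds additional objects that are placed adversarially.
\end{remark}

For the rest of this section, we set
\begin{equation*}
\epsilon=\frac\gamma{96},\qquad s=\Bigl\lfloor\frac\epsilon{6\sigma}\Bigr\rfloor,\qquad p=14\log_2(mn).
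\end{equation*}
By (\ref{eqn: sufficient}) and $\sigma\ge1/\min\{m,n\}$, for large $C_0$ we have
\begin{equation}
\frac{64Rp}{\epsilon^2}\le\frac\epsilon{12\sigma}\le s\le\min\{m,n\}. \label{eqn: order}
\end{equation}
For a grid $G$ of order $s$ and a set $K\subseteq\mathcal C$, we call the pair $(G,K)$ \textit{good} if, for all $H\in\RR^{m\times n}$,
\begin{equation}
\langle1_K,H_G^+\rangle\le\rho\|H_G^+\|_1+\epsilon\|H_G\|_1+40\sqrt s\,\|(H^\perp)_G\|_*. \label{eqn: good}
\end{equation}

We will use three standard facts, in which $\xi_c$ are independent uniform signs.
\begin{enumerate}
\item \textit{Khintchine's inequality.} For $q\ge2$, we have $\EE|\sum_c\xi_cy_c|^q\le(\sqrt q\,\|y\|_2)^q$.
\item \textit{Contraction} \cite[Thm.~4.12]{ledoux}. If the functions $\psi_c$ are 1-Lipschitz and vanish at zero, $\mathcal Y$ is bounded, and $q\ge1$, then
\begin{equation*}
\EE\sup_{y\in\mathcal Y}\Bigl|\sum_c\xi_c\psi_c(y_c)\Bigr|^q\le2^q\,\EE\sup_{y\in\mathcal Y}\Bigl|\sum_c\xi_cy_c\Bigr|^q.
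\end{equation*}
\item \textit{Matrix Chernoff bound} \cite{tropp}. Suppose that a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $\beta$, has mean $\nu I$. Then its least eigenvalue is below $\nu/2$ with probability at most $re^{-\nu/(8\beta)}$.
\end{enumerate}

\begin{proposition}[Independent cells]
\label{prop: independent}
Under Assumption \ref{ass: main}, for a random grid $G$, the pair $(G,K^\rho)$ is good with probability at least $1-4(mn)^{-13}$.
\end{proposition}
\begin{proof}
Let $U_G$ and $V_G$ have rows $u_{i_a}^\top$ and $v_{j_b}^\top$. By the matrix Chernoff bound,
\begin{equation}
U_G^\top U_G\succeq\frac s{2m}I,\qquad V_G^\top V_G\succeq\frac s{2n}I, \label{eqn: regular}
\end{equation}
except with probability $2re^{-s/(8R)}\le2mn\,2^{-p}$. Fix a grid satisfying (\ref{eqn: regular}). The orthogonal projectors $P_1$ and $P_2$ onto the column spaces of $U_G$ and $V_G$ then have diagonal entries at most $2R/s$. On $\RR^{s\times s}$, define the orthogonal projections $\mathcal P^\perp Y=(I-P_1)Y(I-P_2)$ and $\mathcal PY=Y-\mathcal P^\perp Y$. For each cell $c=(a,b)$,
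\begin{equation}
\|\mathcal P1_{\{c\}}\|_F^2\le(P_1)_{aa}+(P_2)_{bb}\le4R/s. \label{eqn: leverage}
\end{equation}
Let $\mathcal Y$ be the unit ball of the norm $\epsilon\|Y\|_1+40\sqrt s\|\mathcal P^\perp Y\|_*$. Let $\eta_c$ indicate the event $c\in K^\rho$, and put
\begin{equation*}
\Delta=\sup_{Y\in\mathcal Y}\Bigl|\sum_c(\eta_c-\rho)Y_c^+\Bigr|.
\end{equation*}
The matrix $(H-H^\perp)_G$ has the form $U_GM_1+M_2V_G^\top$, so $\mathcal P^\perp$ annihilates it. Hence $\|\mathcal P^\perp H_G\|_*\le\|(H^\perp)_G\|_*$, and the pair is good whenever $\Delta\le1$.

By Jensen's inequality, $\EE\Delta^p$ does not decrease when $\rho$ is replaced by an independent copy $\eta_c'$ of $\eta_c$. The variables $\eta_c-\eta_c'$ have the same joint law as $\xi_c|\eta_c-\eta_c'|$. Apply contraction conditionally, with $\psi_c(y)=|\eta_c-\eta_c'|\,y^+$. Writing $\Xi$ for the matrix of signs, we obtain
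\begin{align*}
\EE\Delta^p&\le2^p\,\EE\sup_{Y\in\mathcal Y}\bigl|\langle\mathcal P\Xi,Y\rangle+\langle\Xi,\mathcal P^\perp Y\rangle\bigr|^p\\
&\le2^p\,\EE\max\left\{\frac{\|\mathcal P\Xi\|_\infty}\epsilon,\frac{\|\Xi\|}{40\sqrt s}\right\}^p.
\end{align*}
Khintchine's inequality, (\ref{eqn: leverage}), and (\ref{eqn: order}) give
\begin{equation*}
\EE\|\mathcal P\Xi\|_\infty^p\le s^2(4Rp/s)^{p/2}\le s^2(\epsilon/4)^p.
\end{equation*}
Next, $\|\Xi\|\le2\max|x^\top\Xi y|$, where $x$ and $y$ range over a $\frac14$-net of the unit sphere with at most $9^s$ points. Khintchine's inequality gives $\EE\|\Xi\|^{8s}\le81^s(2\sqrt{8s})^{8s}\le(10\sqrt s)^{8s}$. Since $p\le8s$, it follows that $\EE\|\Xi\|^p\le(10\sqrt s)^p$. Therefore
\begin{equation*}
\PP(\Delta>1)\le\EE\Delta^p\le(s^2+1)2^{-p}\le2mn\,2^{-p}.
\end{equation*}
Adding the two failure probabilities proves the claim.
\end{proof}

The key step is to average (\ref{eqn: good}) over grids while the crowd is held fixed.

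\begin{proposition}[Crowd inequality]
\label{prop: crowd}
Under Assumption \ref{ass: main}, any $(\sigma,\rho)$-crowd $F$ satisfies, with probability at least $1-(mn)^{-11}$,
\begin{equation}
\langle1_F,H^+\rangle\le\rho\|H^+\|_1+3\epsilon\|H\|_1+40\sqrt{\frac{mn}s}\,\|H^\perp\|_* \label{eqn: crowd}
\end{equation}
for all $H\in\RR^{m\times n}$ simultaneously.
\end{proposition}
\begin{proof}
Let $G$ be a random grid, take $K_G$ from Proposition \ref{prop: embedding}, and let $\mathcal E$ be the event that $(G,K_G)$ is good. For fixed $G$, a pair that is not good remains so when $K$ is enlarged. Domination and Proposition \ref{prop: independent} thus give $\PP(\mathcal E^c)\le4(mn)^{-13}$. By Markov's inequality,
\begin{equation}
\PP(\mathcal E^c\mid\omega)\le\frac\epsilon{mn} \label{eqn: typical}
\end{equation}
outside a set of realizations $\omega$ of probability $4(mn)^{-12}/\epsilon$. This is at most $(mn)^{-11}$, because $4/\epsilon\le s\le mn$.

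Fix $\omega$ satisfying (\ref{eqn: typical}). In the rest of the proof, only the grid and the coins are random. Since $\PP(e_c=e)=1/(mn)$, we have $\PP(\mathcal E^c\mid e_c=e)\le\epsilon$ for all $c$ and $e$. Since $6\sigma s\le\epsilon$, Proposition \ref{prop: embedding} then gives
\begin{equation*}
\PP(\mathcal E\text{ and }c\in K_G\mid e_c=e)\ge1-2\epsilon\quad\text{for all }e\in F.
\end{equation*}
Take any $H$. Multiplying by $H_e^+/(mn)$ and summing over $e\in F$ and over the $s^2$ cells, we find
\begin{equation}
(1-2\epsilon)\frac{s^2}{mn}\langle1_F,H^+\rangle\le\EE\bigl[1_{\mathcal E}\langle1_{K_G},H_G^+\rangle\bigr]. \label{eqn: average}
\end{equation}
The right side of (\ref{eqn: good}) is nonnegative, so its expectation bounds (\ref{eqn: average}) from above. To compute it, note that every matrix $M$ satisfies
\begin{equation*}
\EE\|M_G\|_1=\frac{s^2}{mn}\|M\|_1,\quad\EE\|M_G\|_*\le\frac s{\sqrt{mn}}\|M\|_*.
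\end{equation*}
For the second relation, the singular value decomposition and the triangle inequality reduce the claim to $M=xy^\top$ with unit vectors $x$ and $y$. In that case $\|M_G\|_*^2=\sum_ax_{i_a}^2\sum_by_{j_b}^2$, which has mean $s^2/(mn)$. Consequently,
\begin{multline*}
(1-2\epsilon)\langle1_F,H^+\rangle\le\rho\|H^+\|_1+\epsilon\|H\|_1\\
+40\sqrt{mn/s}\,\|H^\perp\|_*.
\end{multline*}
Adding $2\epsilon\langle1_F,H^+\rangle\le2\epsilon\|H\|_1$ yields (\ref{eqn: crowd}). The event (\ref{eqn: typical}) does not involve $H$, so the bound holds for all $H$ at once.
\end{proof}

We can now establish the main result of the paper.

\begin{theorem}[Crowd identifiability]
\label{thm: main}
Under Assumption \ref{ass: main}, the following holds with probability at least $1-(mn)^{-10}$. For every admissible $S$, every $Z$, and every $M\in\RR^{m\times n}$,
\begin{equation}
\phi(M)-\phi(L)\ge\frac\gamma2\|M-L\|_1-2\|Z\|_1. \label{eqn: growth}
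\end{equation}
In particular, $L$ is the unique minimizer of $\phi$ when $Z=0$.
\end{theorem}
\begin{proof}
With the stated probability, (\ref{eqn: crowd}) holds for both $F^+$ and $F^-$. Put $H=M-L$. We bound the contributions of the crowds, the set $F^0$, and the nuclear norm, and then add them.

\subsubsection*{Crowds}
At each entry, $|S_e-H_e|-|S_e|$ is at least $|H_e|-2H_e^+$ if $S_e>0$, is at least $|H_e|-2H_e^-$ if $S_e<0$, and equals $|H_e|$ if $S_e=0$. By admissibility,
\begin{multline*}
\|S-H\|_1-\|S\|_1\ge\|H\|_1-2\langle1_{F^0},|H|\rangle\\
-2\langle1_{F^+},H^+\rangle-2\langle1_{F^-},H^-\rangle.
\end{multline*}
Applying (\ref{eqn: crowd}) to $H$ and to $-H$ gives
\begin{multline*}
\langle1_{F^+},H^+\rangle+\langle1_{F^-},H^-\rangle\\
\le(\rho+6\epsilon)\|H\|_1+80\sqrt{mn/s}\,\|H^\perp\|_*.
\end{multline*}

\subsubsection*{Adversarial objects}
This estimate follows \cite{hsu,chen}. Let $E$ equal the sign of $H$ on $F^0$ and zero elsewhere. The bounds on its row and column sums give $\|E\|\le\sigma_0\sqrt{mn}$. In the identity
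\begin{equation*}
E-E^\perp=UU^\top E+EVV^\top-UU^\top EVV^\top,
\end{equation*}
condition (\ref{eqn: incoherence}) bounds the entries of the three terms by $\frac Rm\sigma_0m$, $\frac Rn\sigma_0n$, and $\frac R{\sqrt{mn}}\|E\|$. Hence
\begin{align*}
\langle1_{F^0},|H|\rangle&=\langle E-E^\perp,H\rangle+\langle E,H^\perp\rangle\\
&\le3\sigma_0R\|H\|_1+\sigma_0\sqrt{mn}\,\|H^\perp\|_*.
\end{align*}

\subsubsection*{Nuclear norm}
The subgradient inequality and (\ref{eqn: incoherence}) give
\begin{align*}
\|L+H\|_*-\|L\|_*&\ge\langle UV^\top,H\rangle+\|H^\perp\|_*\\
&\ge\|H^\perp\|_*-\sqrt{R/(mn)}\,\|H\|_1.
\end{align*}

The noise changes each of $\phi(M)$ and $\phi(L)$ by at most $\|Z\|_1$. Altogether,
\begin{multline*}
\phi(M)-\phi(L)+2\|Z\|_1\\
\ge\Bigl(\gamma-12\epsilon-6\sigma_0R-\lambda\sqrt{\tfrac R{mn}}\Bigr)\|H\|_1\\
+\Bigl(\lambda-\bigl(\tfrac{160}{\sqrt s}+2\sigma_0\bigr)\sqrt{mn}\Bigr)\|H^\perp\|_*.
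\end{multline*}
The first coefficient is at least $\gamma-\frac\gamma8-\frac\gamma8-\frac\gamma4=\frac\gamma2$. By (\ref{eqn: order}), $160/\sqrt s\le160\sqrt{1152\,\sigma/\gamma}\le C_1\sqrt{\sigma/\gamma}$, so the second coefficient is nonnegative by (\ref{eqn: weight}).
\end{proof}

\begin{remark}[Size and speed]
\label{rem: speed}
Let the frames be $d_m\times d_n$, so that $m=d_md_n$. Suppose that each object fits in a $p_m\times p_n$ rectangle that advances horizontally by at least $\dot x$ pixels per frame. It is then in view for at most $\lceil(d_n+p_n)/\dot x\rceil$ frames, so it has scale $\sigma$ whenever
\begin{equation*}
p_mp_n\le\sigma d_md_n,\qquad\Bigl\lceil\frac{d_n+p_n}{\dot x}\Bigr\rceil\le\sigma n.
\end{equation*}
These conditions resemble those of \cite{anderson}, but they are imposed on one object at a time. For a fixed minimum speed and a fixed $\sigma$, the second holds in every sufficiently long recording. Objects of unlimited duration and memory are covered as well if they have at most $\sigma^2m$ pixels and hide each pixel for at most $\sigma n$ frames.
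\end{remark}

For every fixed $\rho\in(0,1/2)$, the bound on $\sigma$ in (\ref{eqn: sufficient}) matches (\ref{eqn: necessary}) up to a constant factor. When $\sigma_0=0$, the smallest weight allowed by (\ref{eqn: weight}) has order $\sqrt{\sigma mn}$, which matches Proposition \ref{prop: weight}. Within this model, the ghosts left by PCP are therefore removed by changing its weight alone.

\section{Conditions for Global Optimality}
\label{sec: optimality}
It remains to pass from (\ref{eqn: convex}) to (\ref{eqn: nonconvex}). This step is elementary. The weights in (\ref{eqn: weight}) are large enough to force every stationary point to have low rank, after which the rank deficiency argument of \cite{burer,bach} applies.

\begin{proposition}[Factor width]
\label{prop: width}
If $k\ge2mn/\lambda^2$, then every local minimum $(A,B)$ of $f$ is global, and $AB^\top$ minimizes $\phi$.
\end{proposition}
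\begin{proof}
By the chain rule for subgradients, there is a matrix $W$ with $\|W\|_\infty\le1$, $WB=\lambda A$, and $W^\top A=\lambda B$. Thus $WW^\top A=\lambda^2A$, which gives
\begin{equation*}
\lambda^2\rank(A)\le\|W\|_F^2\le mn.
\end{equation*}
Let $M^*=U_*\Sigma_*V_*^\top$ minimize $\phi$ and have rank $r_*$. Some subgradient of $\lambda\|\cdot\|_*$ at $M^*$ has entries in $[-1,1]$, and it has at least $r_*$ singular values equal to $\lambda$. So $\lambda^2r_*\le mn$ as well.

Hence $\rank(A)+r_*\le k$, and there is a matrix $Q\in\RR^{k\times r_*}$ with orthonormal columns such that $AQ=0$. Then also $BQ=W^\top AQ/\lambda=0$. For $\tau\in[0,1]$, set
\begin{align*}
A_\tau&=\sqrt{1-\tau}\,A+\sqrt\tau\,U_*\Sigma_*^{1/2}Q^\top,\\
B_\tau&=\sqrt{1-\tau}\,B+\sqrt\tau\,V_*\Sigma_*^{1/2}Q^\top,
\end{align*}
where the second terms are zero if $r_*=0$. All cross terms vanish, so $A_\tau B_\tau^\top=(1-\tau)AB^\top+\tau M^*$, and convexity of the $l_1$ norm gives
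\begin{equation*}
f(A_\tau,B_\tau)\le(1-\tau)f(A,B)+\tau\phi(M^*).
\end{equation*}
Local minimality forces $f(A,B)\le\phi(M^*)$. Since $f(A',B')\ge\phi(A'B'^\top)\ge\phi(M^*)$ for all $(A',B')$, both claims follow.
\end{proof}

\begin{theorem}[Crowd segmentation]
\label{thm: segmentation}
Suppose that Assumption \ref{ass: main} holds with
\begin{equation*}
\lambda=\frac\gamma4\sqrt{\frac{mn}{\mu r}},\qquad\text{and let}\qquad k\ge\frac{32\,\mu r}{\gamma^2}.
\end{equation*}
With probability at least $1-(mn)^{-10}$, for every admissible $S$ and every $Z$, each local minimum $(A,B)$ of (\ref{eqn: nonconvex}) is global and satisfies
\begin{equation*}
\|AB^\top-L\|_1\le\frac4\gamma\|Z\|_1.
\end{equation*}
In particular, if $Z=0$, then $AB^\top=L$ and $X-AB^\top=S$.
\end{theorem}
\begin{proof}
We have $k\ge2mn/\lambda^2$. By Proposition \ref{prop: width}, the local minimum is global and $\phi(AB^\top)\le\phi(L)$. Now apply (\ref{eqn: growth}) with $M=AB^\top$.
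\end{proof}

Neither the width nor the noise amplification depends on the resolution or the length of the video. The bound also controls the foreground mask. If every nonzero entry of $S$ exceeds $2\theta$ in magnitude, then thresholding $|X-AB^\top|$ at $\theta$ mislabels at most $(1+4/\gamma)\|Z\|_1/\theta$ entries, because each such entry contributes at least $\theta$ to $\|X-AB^\top-S\|_1$.

\section{Conclusions}
\label{sec: conclusions}
We have shown that a low-rank background can be recovered exactly from behind a dense random crowd, at every local minimum of a factorized problem. The classical limit of order $1/(\mu r)$ governs the individual objects, at the cost of one unavoidable logarithm, while the crowd as a whole is limited only by the threshold $1/2$.

Three matters remain open. Our absolute constants are large, so the results describe scaling and do not calibrate a particular camera. As $\rho\to1/2$, our sufficient scale is proportional to $\gamma^3$, whereas the necessary one is proportional to $\gamma^2$. Finally, we do not know whether the bound on the total number of entries in Definition \ref{def: scale} can be dropped for objects that neither leave the scene nor forget their past.

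\end{document}
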